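\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{asp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\rf}{\mathrm{ref}}

\title[Breakdown and repair of Gaussian policy iteration]{Continuous-time optimal investment with general utility: breakdown and repair of Gaussian policy iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

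\begin{abstract}
In entropy-regularized reinforcement learning, Gaussian policy iteration solves the Merton problem with logarithmic utility in one step. Chau, Nguyen and Nguyen asked for an extension to general utility functions. We show that the unconstrained scheme has no such extension. For one smooth utility with relative risk aversion in $[1,3]$, its second update does not exist, whatever the Black--Scholes market, horizon, temperature and constant Gaussian initial policy. We then give schemes that converge in every Brownian market with bounded nondegenerate coefficients, including incomplete and non-Markovian markets with many assets. Each step solves a weighted logarithmic problem, pointwise in time. If the entropy is that of the portfolio weights and relative risk aversion lies in $[1,\gamma]$, we obtain convergence without constraints and geometric convergence under compact convex constraints. If the entropy is that of the invested amounts, the optimality gap for the same utilities contracts by the factor $1-1/\gamma$ at each step, under any closed convex constraint with nonempty interior. For this second entropy, a scheme with no tuning parameter gives policy convergence with ratio $1/(1+c)$ whenever relative risk aversion lies in $[c,1/c]$. Under constraints, the last two schemes may use an auxiliary fair bet, which vanishes at the optimum.
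\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning (RL) approaches a portfolio problem by repeatedly evaluating a policy and improving it. In continuous time the usual framework is the exploratory formulation of \cite{WZZ}, in which the agent samples her action from a density and is rewarded for its entropy. For the mean--variance problem the improved policy is Gaussian and the iteration can be computed by hand \cite{WZ}. Chau, Nguyen and Nguyen \cite{CNN} obtain a similar picture for logarithmic utility, with truncated Gaussian policies under an interval constraint. In the remark after their Theorem 3.5 they ask for an extension to general utility functions, and point out that even the existence of the next iterate is unclear. Their conclusion also lists general markets and several assets as open directions.

The difficulty is that the portfolio controls the volatility. The Gaussian update has variance proportional to $-1/v_{xx}$, so it exists only if the value function $v$ of the current policy is strictly concave. Convergence of entropy-regularized policy iteration is known for drift control \cite{HWZ,MWZ,TWZ} and for several classes of Markov problems with controlled diffusion \cite{MWZ,TWZ,PIdiff,PIunb}. For constrained investment with power utility and stochastic volatility, \cite{NN} treats initial policies that have the parametric form of the optimum. Gradient and mirror descent methods have been analyzed under regularity and convexity or smallness conditions \cite{RSZ,KSSZ,Prox}. We are not aware of a result that covers general utility and portfolio constraints with a rate independent of the market.

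In this paper we answer the question of \cite{CNN} negatively and then construct schemes that do converge. Write $R(x)=-xU''(x)/U'(x)$ for the relative risk aversion. We treat both entropies used in \cite{CNN}, that of the portfolio weights and that of the invested amounts.
\begin{enumerate}
\item For every $\gamma>e$ there is one utility with $1\le R\le\gamma$ for which the unconstrained Gaussian iteration stops after one update. This happens in every Black--Scholes market and from every constant Gaussian initial policy (Theorem \ref{thm:break}).
\item For the entropy of weights and $1\le R\le\gamma$, a damped scheme converges with Gaussian iterates in the unconstrained case. Under a compact convex constraint it converges geometrically. The number of steps needed to halve the gap is polynomial in $\gamma$, the horizon and the bounds on portfolio volatility and Sharpe ratio, and does not depend on the temperature (Theorem \ref{thm:weights}).
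\item For the entropy of amounts, $1\le R\le\gamma$, and any closed convex constraint with nonempty interior, each step multiplies the optimality gap by at most $1-1/\gamma$ (Theorem \ref{thm:amounts}). The factor does not depend on the market, the number of assets, the horizon, the constraint or the temperature.
\item For the entropy of amounts and $c\le R\le1/c$, a scheme with no step size and no knowledge of $c$ produces policies that converge with ratio $1/(1+c)$ (Theorem \ref{thm:all}).
\end{enumerate}
In (2)--(4) the market coefficients are bounded and nondegenerate, and may be path-dependent. The geometric results in (2) and (3) have versions with inexact steps, in which errors do not accumulate. Our iterates are adapted processes and need not be feedback functions of wealth. Under constraints, the iterates in (3) and (4) may use an auxiliary fair bet. We prove that the optimal policy does not.

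Our schemes evaluate the marginal utility $X_TU'(X_T)$ and use it as a random weight in a logarithmic problem. That problem is solved pointwise in time, as in \cite{CNN}, and needs no concavity of an intermediate value function. Several ingredients are classical. Reducing a concave utility to weighted logarithms goes back to Kelly's work on networks \cite{Kelly}, and the weight $X_TU'(X_T)$ is familiar from duality theory \cite{KSch,KSir}. Reweighting and damping are used in RL in \cite{DH} and \cite{KL}. Inequality \eqref{eq:num} below is a regularized form of the num\'eraire property \cite{KK}. The scheme in (4) is modelled on Douglas--Rachford splitting \cite{LM}, with a relative entropy potential as in \cite{CT}.

The paper proceeds as follows. Section \ref{se:form} sets up the problem and solves the weighted logarithmic problem. Section \ref{se:break} gives the counterexample. Sections \ref{se:weights} and \ref{se:amounts} treat the two entropies, and Section \ref{se:concl} concludes. Longer proofs are in the Appendix.

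\medskip
\noindent\textbf{Notation.} We write $\Ent(\lambda)=-\int\lambda\ln\lambda$, $u(z)=U(e^z)$ and $\psi(v)=e^v-1-v$. Thus $u'(z)=xU'(x)$ and $-u''(z)/u'(z)=R(x)-1$ at $x=e^z$. The Gaussian law with mean $a$ and covariance $\Sigma$ is $\mathcal N(a,\Sigma)$. The letter $C$ denotes a finite constant that may change from line to line.

\section{Formulation}\label{se:form}

\subsection{Optimal investment with exploration}
Let $(\cF_t)_{t\le T}$ be the augmented filtration of independent Brownian motions $W$, $W^\perp$ and $B$. Here $W$ has dimension $d$, $W^\perp$ has any finite dimension, and $B$ is scalar. There is a bond with constant rate $r$, and $d$ stocks whose vector of returns is $\mu_t\,dt+\sigma_t\,dW_t$. The vector $\pi$ of portfolio weights must lie in a set $\cC$.

\begin{asp}
The processes $\mu,\sigma$ are progressively measurable for the filtration of $(W,W^\perp)$. The matrices $\sigma,\sigma^{-1}$ are bounded, and $\theta=\sigma^{-1}(\mu-r\mathbf 1)$ satisfies $|\theta|\le\Theta$. The set $\cC\subset\bbr^d$ is closed and convex with nonempty interior. The utility $U\in C^2(0,\infty)$ satisfies $U'>0>U''$, and the temperature $m$ is positive.
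\end{asp}

Discounting does not change bounds on $R$, so we take $r=0$ except in Section \ref{se:break}. For a density $\lambda$ on $\cC$ with finite second moment, put
\[
a_t(\lambda)=\int\sigma_t^\top\pi\,\lambda(\pi)\,d\pi,\qquad
s_t(\lambda)=\Big(\int|\sigma_t^\top\pi-a_t(\lambda)|^2\lambda(\pi)\,d\pi\Big)^{1/2}.
\]
With $\alpha_t=(a_t(\lambda_t),s_t(\lambda_t))$, $\vartheta=(\theta,0)$ and $Z=(W,B)$, the exploratory wealth is
\begin{equation}\label{eq:wealth}
dX^\alpha_t=X^\alpha_t\,\alpha_t\cdot(\vartheta_t\,dt+dZ_t),\qquad X^\alpha_0=x_0>0.
\end{equation}
The motion $B$ carries the sampling noise, as in \cite{DDJ}. For feedback policies in a Black--Scholes market, \eqref{eq:wealth} has the same generator as the wealth in \cite{CNN}. The agent maximizes
\begin{equation}\label{eq:obj}
\E\Big[U(X_T)+m\int_0^T\big(\Ent(\lambda_t)+\iota d\ln X_t\big)dt\Big],\qquad \iota\in\{0,1\}.
\end{equation}
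We call the case $\iota=0$ the \emph{weight problem}. It is the problem of \cite[Sections 3--4]{CNN}, and for it we always assume that $\cC$ is compact or equal to $\bbr^d$. For $\iota=1$ the integrand is the entropy of the amounts $X_t\pi$, which is the entropy used in \cite{WZ} and \cite[Section 6]{CNN}. We call this the \emph{amount problem}.

\subsection{Maximum entropy policies}
Wealth depends on $\lambda$ only through $(a,s)$, so we maximize the entropy first. Define
\[
h_t(a,s)=
\begin{cases}
\sup\{\Ent(\lambda):a_t(\lambda)=a,\ s_t(\lambda)=s\}&\text{in the weight problem},\\
\sup\{\Ent(\lambda):a_t(\lambda)=a,\ s_t(\lambda)\le s\}&\text{in the amount problem},
\end{cases}
\]
with $\sup\emptyset=-\infty$. The inequality in the second line allows an \emph{auxiliary fair bet} with variance rate $s^2-s_t(\lambda)^2$. Theorem \ref{thm:exist} shows that this changes neither the optimal value nor the optimal policy. If $\cC=\bbr^d$ the bet never occurs: the maximizer is $\mathcal N\big((\sigma_t^\top)^{-1}a,\,s^2(\sigma_t\sigma_t^\top)^{-1}/d\big)$, and $h_t(a,s)-d\ln s$ does not depend on $(a,s)$.

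\begin{lm}\label{lm:h}
The function $h_t$ is concave and upper semicontinuous, and $h_t(\alpha)\le C+d\ln|\alpha|$. Where it is finite, the supremum is attained by a unique density
\begin{equation}\label{eq:gauss}
\lambda(\pi)\propto\exp\big(b\cdot\pi-\tfrac\kappa2|\sigma_t^\top\pi|^2\big)\mathbf 1_{\cC}(\pi),\qquad b\in\bbr^d,\ \kappa\in\bbr.
\end{equation}
In the amount problem $\kappa\ge0$, the map $(x,A)\mapsto h_t(A/x)+d\ln x$ is concave for $x>0$, and $e^{h_t/d}$ is concave on $\{h_t>-\infty\}$.
\end{lm}

For $\kappa>0$, \eqref{eq:gauss} is a truncated Gaussian density. From now on a policy is a process $\alpha$, which stands for the densities \eqref{eq:gauss}. The admissible set $\cA$ consists of the progressively measurable $\alpha$ with $\E\int_0^T(|\alpha_t|^2+|h_t(\alpha_t)|)dt<\infty$. We put
\[
H(\alpha)=\E\int_0^T\big(h_t(\alpha_t)+\iota d\ln X_t^\alpha\big)dt,\qquad
J(\alpha)=\E U(X^\alpha_T)+mH(\alpha),\qquad V=\sup_{\cA}J.
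\]
Let $\cA_D=\{\alpha\in\cA:|\alpha|\le D\}$ and $V_D=\sup_{\cA_D}J$. The moments of the uniform density on a fixed ball in $\cC$ give a bounded policy $\alpha^\rf$ with $h_t(\alpha^\rf_t)$ bounded. Its wealth $X^\rf$ has all positive and negative moments. It\^o's formula gives
\begin{equation}\label{eq:mom}
\sup_{\alpha\in\cA}\E[(X_T^\alpha)^\nu]\le x_0^\nu\exp\Big(\frac{\nu\Theta^2T}{2(1-\nu)}\Big),\qquad 0<\nu<1.
\end{equation}

In the amount problem, $(1-\eta)X^\alpha+\eta X^\beta$ is the wealth of an admissible policy for $\alpha,\beta\in\cA$ and $\eta\in[0,1]$. This policy is the wealth-weighted average of $\alpha$ and $\beta$, and we denote it by $\alpha\oplus_\eta\beta$. By Lemma \ref{lm:h},
\begin{equation}\label{eq:pool}
H(\alpha\oplus_\eta\beta)\ge(1-\eta)H(\alpha)+\eta H(\beta).
\end{equation}

\subsection{The weighted logarithmic problem}
Given a positive integrable $\cF_T$-measurable weight $Y$, consider the objective $\E[Y\ln X^\alpha_T]+mH(\alpha)$. Policy evaluation in our schemes consists of computing
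\[
p_t=\E[Y|\cF_t],\qquad dp_t=q_t\cdot dZ_t+q_t^\perp\cdot dW_t^\perp .
\]
Set
\begin{equation}\label{eq:Psi}
w_t=p_t+\iota md(T-t),\qquad g_t=\vartheta_t+\frac{q_t}{w_t},\qquad
\Psi_t(\alpha)=w_t\big(\alpha\cdot g_t-\tfrac12|\alpha|^2\big)+mh_t(\alpha).
\end{equation}
Let $\alpha^Y_t$ be the unique maximizer of $\Psi_t$, and let $X^Y$ be its wealth. In the weight problem we maximize over $|\alpha|\le D$ for a given $D$. This is no restriction when $\cC$ is compact and $D$ bounds $|\sigma_t^\top\pi|$ on $\cC$. For a competing policy $\alpha$, strong concavity gives
\begin{equation}\label{eq:loss}
\cE_Y(\alpha):=\E\int_0^T\big(\Psi_t(\alpha^Y_t)-\Psi_t(\alpha_t)\big)dt\ \ge\ \frac12\,\E\int_0^Tw_t|\alpha_t-\alpha^Y_t|^2dt.
\end{equation}

For $Y=1$, $\iota=0$, constant coefficients and a compact interval $\cC$, we recover the truncated Gaussian policy of \cite[Theorem 4.1]{CNN}. In the unconstrained amount problem, writing $g=(g',g'')\in\bbr^d\times\bbr$,
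\[
\alpha^Y=\Big(g',\ \tfrac12\big(g''+\sqrt{(g'')^2+4md/w}\,\big)\Big).
\]

\begin{prop}\label{pr:log}
\textup{(a)} In the weight problem, let $\E Y^2<\infty$ and $\cA_D\neq\emptyset$. Then $\alpha^Y\in\cA_D$, and for every $\alpha\in\cA_D$,
\begin{equation}\label{eq:logid}
\E\Big[Y\ln\frac{X_T^\alpha}{X_T^Y}\Big]+m\big(H(\alpha)-H(\alpha^Y)\big)=-\cE_Y(\alpha).
\end{equation}
\textup{(b)} In the amount problem, let $\E[Y+|\ln Y|]<\infty$. Then $\alpha^Y\in\cA$. For every $\alpha\in\cA$, \eqref{eq:logid} holds in $[-\infty,0]$, and
\begin{equation}\label{eq:num}
\E\Big[Y\Big(\frac{X_T^\alpha}{X_T^Y}-1\Big)\Big]+m\big(H(\alpha)-H(\alpha^Y)\big)\le0.
\end{equation}
\end{prop}

\begin{rem}
We use $\cE_Y$ to measure the error of an inexact step. Suppose that $\hat\alpha$ maximizes \eqref{eq:Psi} with an estimate $\hat g$ in place of $g$. Strong concavity gives $\Psi(\alpha^Y)-\Psi(\hat\alpha)\le w|g-\hat g||\alpha^Y-\hat\alpha|-\frac w2|\alpha^Y-\hat\alpha|^2$. Hence $\cE_Y(\hat\alpha)\le\frac12\E\int_0^Tw_t|g_t-\hat g_t|^2dt$, a weighted mean square error.
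\end{rem}

\section{Unconstrained problem: breakdown of Gaussian policy iteration}\label{se:break}

Let $d=1$ and $\cC=\bbr$, with constant $\mu$, $r$ and $\sigma>0$. Let $v^\lambda(t,x)$ be the value of \eqref{eq:obj} under a feedback policy $\lambda$ started from $(t,x)$. The scheme of \cite[Theorems 3.4--3.5]{CNN} starts from a constant nondegenerate Gaussian density $\lambda^0$ and sets
\begin{equation}\label{eq:PI}
\lambda^{n+1}(\cdot|t,x)=\mathcal N\Big(-\frac{(\mu-r)v_x^{\lambda^n}}{\sigma^2xv^{\lambda^n}_{xx}},\ -\frac{m}{\sigma^2x^2v^{\lambda^n}_{xx}}\Big).
\end{equation}
The formula is the same for $\iota=0$ and $\iota=1$.

\begin{thm}\label{thm:break}
Let $\gamma>e$. There is a utility $U\in C^\infty(0,\infty)$ with $1\le R\le\gamma$ such that the following holds for both values of $\iota$, all $\mu,r,\sigma,T,m$, and every such $\lambda^0$. The policy $\lambda^1$ is well defined, its wealth equation has a unique positive strong solution, and $v^{\lambda^1}$ is finite. However, $v^{\lambda^1}(t_j,\cdot)$ is not concave along a sequence $t_j\uparrow T$. Hence \eqref{eq:PI} does not define $\lambda^2$.
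\end{thm}

Where $v_{xx}>0$, the supremum of the Hamiltonian over all densities is infinite. So the update cannot be rescued by leaving the Gaussian family. The control problem itself is well posed for this utility, by Theorems \ref{thm:weights} and \ref{thm:exist}.

The constant $e$ has a simple origin. Policy iteration is Newton's method, and the exploratory HJB equation contains the logarithm of $Q=-x^2v_{xx}$. Newton's method for $\ln Q=0$ sends $Q$ to $Q(1-\ln Q)$, which is negative for $Q>e$. The proof in Appendix \ref{ap:break} realizes this overshoot on narrow peaks of $R$.

\section{Policy improvement for the entropy of portfolio weights}\label{se:weights}

In this section $\iota=0$ and $1\le R\le\gamma$, so that $u$ is concave. Some lower bound on risk aversion is needed, since the unconstrained problem is ill posed when $U$ is bounded below \cite{DDJZ}. Put
\begin{equation}\label{eq:step}
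k=\gamma-1,\qquad L=\gamma^2\big(1+(\Theta+D)^2T\big),\qquad \eta(D)=\frac1{1+256\,kL}.
\end{equation}

\subsection{Policy improvement}
Fix $\alpha,\hat\alpha\in\cA_D$. Let $Y=X^\alpha_TU'(X^\alpha_T)$, which has all moments, and let $\alpha^+=(1-\eta)\alpha+\eta\hat\alpha$ with $\eta=\eta(D)$.

\begin{lm}\label{lm:bmo}
With $\Delta=\ln(X_T^{\alpha^+}/X_T^\alpha)$,
\[
\E[Y\psi(-k\Delta)]\le128\,Lk^2\eta^2\,\E\int_0^Tp_t|\hat\alpha_t-\alpha_t|^2dt.
\]
\end{lm}

\begin{thm}\label{thm:improve}
We have $J(\alpha^+)-J(\alpha)\ge\eta\big(V_D-J(\alpha)-\cE_Y(\hat\alpha)\big)$.
\end{thm}

\begin{proof}
Concavity of $u$ and \eqref{eq:logid} give $J(\beta)-J(\alpha)\le\cE_Y(\alpha)-\cE_Y(\beta)$ for $\beta\in\cA_D$. Hence $V_D-J(\alpha)\le\cE_Y(\alpha)$. Since $-u''/u'\le k$,
\[
u(z+\Delta)\ge u(z)+u'(z)\big(\Delta-\psi(-k\Delta)/k\big),
\]
where the last term is read as zero if $k=0$. Write $I=\E\int_0^Tp|\hat\alpha-\alpha|^2dt$. By \eqref{eq:logid}, Lemma \ref{lm:bmo} and the strong concavity of $\Psi_t$,
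\begin{align*}
J(\alpha^+)-J(\alpha)&\ge\cE_Y(\alpha)-\cE_Y(\alpha^+)-128\,Lk\eta^2I\\
&\ge\eta\big(\cE_Y(\alpha)-\cE_Y(\hat\alpha)\big)+\tfrac12\eta(1-\eta)I-128\,Lk\eta^2I.
\end{align*}
The last two terms cancel by \eqref{eq:step}.
\end{proof}

\subsection{Convergence}
Choose a nondecreasing sequence $D_n$ and a policy $\alpha^0\in\cA_{D_0}$. Define
\begin{equation}\label{eq:schemeW}
Y_n=X_T^{\alpha^n}U'(X_T^{\alpha^n}),\qquad
\alpha^{n+1}=(1-\eta(D_n))\,\alpha^n+\eta(D_n)\,\alpha^{Y_n},
\end{equation}
where $\alpha^{Y_n}$ is computed with the bound $D_n$.

\begin{thm}\label{thm:weights}
Let $1\le R\le\gamma$. The weight problem has a finite value and a unique optimal policy $\alpha^*$, and $J(\alpha^n)$ is nondecreasing along \eqref{eq:schemeW}.
\begin{enumerate}
\item[(a)] Let $\cC$ be compact, and let $D_n=D$ bound $|\sigma_t^\top\pi|$ on $\cC$. Then
\[
V-J(\alpha^n)\le(1-\eta(D))^n\big(V-J(\alpha^0)\big).
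\]
If each $\alpha^{Y_n}$ is replaced by some $\hat\alpha^n\in\cA$ with $\cE_{Y_n}(\hat\alpha^n)\le\varepsilon$, the bound holds with $\varepsilon$ added on the right.
\item[(b)] Let $\cC=\bbr^d$, $D_n\to\infty$ and $\sum_nD_n^{-2}=\infty$. Then every iterate is Gaussian and $J(\alpha^n)\to V$.
\end{enumerate}
In both cases the exact iterates satisfy $\int_0^T|\alpha^n_t-\alpha^*_t|^2dt\to0$ in probability.
\end{thm}

For logarithmic utility $\eta(D)=1$, and (a) reduces to convergence in one step.

\section{Policy improvement for the entropy of invested amounts}\label{se:amounts}

In this section $\iota=1$, and $\cC$ is any closed convex set with nonempty interior. Inequality \eqref{eq:num} removes the market from the rates.

\subsection{The optimal policy}

\begin{thm}\label{thm:exist}
Let $c\le R\le1/c$ for some $c\in(0,1]$. The amount problem has a finite value and a unique optimal policy $\alpha^*$, with wealth $X^*$. This policy uses no auxiliary bet. The weight $Y^*=X_T^*U'(X_T^*)$ satisfies $\E[(Y^*)^{1+\delta}+|\ln Y^*|]<\infty$ for some $\delta>0$, and $\alpha^*=\alpha^{Y^*}$.
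\end{thm}

We write $w^*$ for the process $w$ associated with $Y^*$.

\subsection{A rate that depends only on risk aversion}
The following inequality compares the gain from a damped step with the gain from any competitor.

\begin{lm}\label{lm:point}
Let $1\le R\le\gamma$, $\nu\in(0,1)$ and $\eta=(1-\nu)/(\gamma-\nu)$. For all $X,N,x>0$,
\begin{equation}\label{eq:point}
U(x)-U(X)-\frac{XU'(X)}{\nu}\ln\Big(1-\nu+\nu\frac xN\Big)\le\frac{U((1-\eta)X+\eta N)-U(X)}{\eta}.
\end{equation}
\end{lm}

\begin{proof}
By scaling, assume $X=1$, $U(1)=0$ and $U'(1)=1$. Then $U(x)\le\ln x$, the function $xU'(x)$ is nonincreasing, and $1/U'(x)$ lies between $x$ and $x^\gamma$. The left side of \eqref{eq:point} tends to $-\infty$ as $x\to0$ or $x\to\infty$, locally uniformly in $N$. Its maximum $\phi(N)$ over $x$ is therefore attained and locally Lipschitz. At a maximizer $x$,
\[
1/U'(x)=(1-\nu)N+\nu x,\qquad\text{and}\qquad N\phi'(N)=xU'(x)\quad\text{for a.e. }N.
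\]
The first equation forces $x$ to lie between $1$ and $N$. In particular $\phi(1)=0$.

If $N>1$, then $x^\gamma\ge(1-\nu)N+\nu x\ge N^{1-\nu}x^\nu$, so $x\ge N^\eta$. Thus $N\phi'(N)\le N^\eta U'(N^\eta)$. Integration gives $\eta\phi(N)\le U(N^\eta)\le U(1-\eta+\eta N)$.

If $N<1$, then $(1-\nu)N+\nu x\ge x^\gamma\ge1-\gamma(1-x)$, so $N\le x\le1-\eta+\eta N$. Thus $\phi'(N)\ge U'(1-\eta+\eta N)$. Integration over $[N,1]$ gives $\eta\phi(N)\le U(1-\eta+\eta N)$.
\end{proof}

\begin{thm}\label{thm:amounts}
Let $1\le R\le\gamma$, and let $\alpha^0\in\cA$ satisfy $J(\alpha^0)>-\infty$. Put $Y_n=X_T^{\alpha^n}U'(X_T^{\alpha^n})$.
\begin{enumerate}
\item[(a)] The iteration $\alpha^{n+1}=\alpha^n\oplus_{1/\gamma}\alpha^{Y_n}$ is well defined, and
\[
V-J(\alpha^{n+1})\le\Big(1-\frac1\gamma\Big)\big(V-J(\alpha^n)\big).
\]
\item[(b)] Let instead $\alpha^{n+1}=\alpha^n\oplus_\eta\hat\alpha^n$, where $\eta=1/(2\gamma-1)$, $\hat\alpha^n\in\cA$ and $\cE_{Y_n}(\hat\alpha^n)\le\varepsilon$. Then
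\[
V-J(\alpha^n)\le(1-\eta)^n\big(V-J(\alpha^0)\big)+2\varepsilon.
\]
\end{enumerate}
In both cases $\frac12\E\int_0^Tw_t^*|\alpha^n_t-\alpha_t^*|^2dt\le V-J(\alpha^n)$.
\end{thm}

\begin{proof}
The function $u'$ is nonincreasing, $u'+(\gamma-1)u$ is nondecreasing, and $\ln u'$ is Lipschitz. Hence
\begin{equation}\label{eq:growth}
u'(z)\le C(1+u(z)^-),\qquad|\ln u'(z)|\le C(1+|z|).
\end{equation}
So Proposition \ref{pr:log}(b) applies to $Y_n$ whenever $J(\alpha^n)>-\infty$, and the bounds below preserve this property.

For (b), let $N$ be the terminal wealth of $\hat\alpha^n$ and take $\nu=1/2$. Apply \eqref{eq:logid} to $\hat\alpha^n\oplus_\nu\alpha^*$ and to $\hat\alpha^n$, subtract, and use \eqref{eq:pool}. This gives
\[
\E\big[Y_n\ln(1-\nu+\nu X_T^*/N)\big]+\nu m\big(H(\alpha^*)-H(\hat\alpha^n)\big)\le\varepsilon.
\]
Now take expectations in \eqref{eq:point} with $X=X_T^{\alpha^n}$ and $x=X_T^*$, and use \eqref{eq:pool} again:
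\begin{align*}
V-J(\alpha^n)&\le\frac\varepsilon\nu+m\big(H(\hat\alpha^n)-H(\alpha^n)\big)+\frac1\eta\E\big[U(X_T^{\alpha^{n+1}})-U(X_T^{\alpha^n})\big]\\
&\le\frac\varepsilon\nu+\frac{J(\alpha^{n+1})-J(\alpha^n)}\eta .
\end{align*}
Iterating proves (b).

For (a), let $\nu\downarrow0$ in \eqref{eq:point}. Then $\eta\to1/\gamma$ and the logarithmic term tends to $XU'(X)(x/N-1)$. The same computation, now using \eqref{eq:num}, has no error term.

Finally, concavity of $u$ and \eqref{eq:logid} give $J(\alpha)-V\le-\cE_{Y^*}(\alpha)$ for all $\alpha\in\cA$. The last claim follows from \eqref{eq:loss}.
\end{proof}

\subsection{Risk aversion on both sides of one}
Lemma \ref{lm:point} uses $R\ge1$. To remove this condition we update the weight implicitly and do not average policies. Start from $Y_0=1$. Given $Y_n$, use the policy $\alpha^n=\alpha^{Y_n}$, with wealth $X^n$, and define $Y_{n+1}$ by
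\begin{equation}\label{eq:implicit}
Y_{n+1}=X_T^n\,U'\Big(X_T^n\,\frac{Y_{n+1}}{Y_n}\Big).
\end{equation}
This is a scalar equation on each path. It has a unique positive solution, because its right side is positive and decreasing in $Y_{n+1}$. We measure progress by the relative entropy
\[
K_n=\E\big[Y^*\psi\big(\ln(Y_n/Y^*)\big)\big]=\E\big[Y^*\ln(Y^*/Y_n)-Y^*+Y_n\big].
\]

\begin{thm}\label{thm:all}
Let $c\le R\le1/c$. The iteration \eqref{eq:implicit} is well defined, $K_0<\infty$, and
\[
K_{n+1}\le\frac{K_n}{1+c},\qquad
\frac12\,\E\int_0^Tw^*_t|\alpha^n_t-\alpha^*_t|^2dt\le K_n,\qquad
\E\Big[Y^*\psi\Big(\ln\frac{X^n_T}{X^*_T}\Big)\Big]\le K_n.
\]
If $R\le1$, then $V-J(\alpha^n)\le K_n$. In general, for every $\delta\in(0,1)$,
\[
\liminf_{n\to\infty}J(\alpha^n\oplus_\delta\alpha^\rf)\ge V-\delta\big(V-J(\alpha^\rf)\big).
\]
\end{thm}

\begin{proof}
Theorem \ref{thm:exist} gives $K_0<\infty$. Suppose that $K_n<\infty$ and $\E[Y_n+|\ln Y_n|]<\infty$. Put
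\[
\xi=\ln(X^n_T/X_T^*),\qquad\zeta=\ln(Y_n/Y^*)-\xi,\qquad v=\ln(Y_{n+1}/Y^*).
\]
Inequality \eqref{eq:num}, for the weights $Y^*$ and $Y_n$, gives
\begin{equation}\label{eq:two}
\E[Y^*(e^\xi-1)]\le m\big(H(\alpha^*)-H(\alpha^n)\big)\le-\E[Y_n(e^{-\xi}-1)].
\end{equation}
Since $Y_n=Y^*e^{\xi+\zeta}$, we have the identity
\[
Y^*\big(\psi(\xi)+\psi(\zeta)\big)=Y^*\psi(\xi+\zeta)+Y^*(e^\xi-1)+Y_n(e^{-\xi}-1).
\]
Together with \eqref{eq:two} it yields
\begin{equation}\label{eq:firm}
\E\big[Y^*(\psi(\xi)+\psi(\zeta))\big]\le K_n.
\end{equation}

The argument of $U'$ in \eqref{eq:implicit} is $X_T^*e^{v-\zeta}$. By the mean value theorem, $v=\xi-\bar R(v-\zeta)$ for some $\bar R\in[c,1/c]$. Thus $v=(\xi+\bar R\zeta)/(1+\bar R)$. As $\psi$ is convex and nonnegative,
\[
\psi(v)\le\frac{\psi(\xi)+\bar R\psi(\zeta)}{1+\bar R}\le\frac{\psi(\xi)+\psi(\zeta)}{1+c}.
\]
Hence $K_{n+1}\le K_n/(1+c)$. The bounds $e^v\le2\psi(v)+2$ and $|v|\le|\xi|+|\zeta|$ show that $Y_{n+1}$ and $\ln Y_{n+1}$ are integrable, which closes the induction.

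By \eqref{eq:logid} and the second inequality in \eqref{eq:two},
\[
\cE_{Y^*}(\alpha^n)\le-\E[Y^*\xi]-\E[Y_n(e^{-\xi}-1)]=K_n-\E[Y^*\psi(\zeta)]\le K_n.
\]
The bounds on the policy and the wealth now follow from \eqref{eq:loss} and \eqref{eq:firm}. If $R\le1$, then $u$ is convex, so $J(\alpha^n)-V\ge-\cE_{Y^*}(\alpha^n)\ge-K_n$.

In general, \eqref{eq:firm} gives $\E[Y^*|\xi|]\to0$. Hence $X_T^n\to X_T^*$ in probability, and $H(\alpha^n)\to H(\alpha^*)$ by \eqref{eq:logid}. The last claim follows from \eqref{eq:pool}, the concavity of $U$, and Fatou's lemma with the integrable lower bound $U(\delta X^\rf_T)$.
\end{proof}

\section{Conclusion}\label{se:concl}

Gaussian policy iteration does not extend to general utility functions, because one update can destroy the concavity that the next one needs. The logarithmic solution can nevertheless serve as the basic step of convergent schemes. For the entropy of amounts, their rates depend only on bounds for relative risk aversion.

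Three questions remain open. We have no rate for the unconstrained weight problem. We do not know whether the original scheme \eqref{eq:PI} survives for power utility, or when $1\le R\le e$. We have also not estimated how many sample paths are needed to make the error $\cE_Y$ small.

\begin{thebibliography}{99}

\bibitem{BN} O.~Barndorff-Nielsen, \emph{Information and Exponential Families in Statistical Theory}, Wiley, 1978.

\bibitem{CNN} H.~Chau, D.~Nguyen, T.~Nguyen, Continuous-time optimal investment with portfolio constraints: a reinforcement learning approach, arXiv:2412.10692.

\bibitem{CT} I.~Csisz\'ar, G.~Tusn\'ady, Information geometry and alternating minimization procedures, \emph{Statistics \& Decisions}, Suppl.~1 (1984) 205--237.

\bibitem{DDJ} M.~Dai, Y.~Dong, Y.~Jia, Learning equilibrium mean-variance strategy, \emph{Mathematical Finance} 33 (2023) 1166--1212.

\bibitem{DDJZ} M.~Dai, Y.~Dong, Y.~Jia, X.~Y.~Zhou, Merton's problem with recursive perturbed utility, arXiv:2602.13544.

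\bibitem{DH} P.~Dayan, G.~E.~Hinton, Using expectation-maximization for reinforcement learning, \emph{Neural Computation} 9 (1997) 271--278.

\bibitem{DS} F.~Delbaen, W.~Schachermayer, A general version of the fundamental theorem of asset pricing, \emph{Mathematische Annalen} 300 (1994) 463--520.

\bibitem{HWZ} Y.-J.~Huang, Z.~Wang, Z.~Zhou, Convergence of policy improvement for entropy-regularized stochastic control problems, arXiv:2209.07059.

\bibitem{KL} S.~Kakade, J.~Langford, Approximately optimal approximate reinforcement learning, \emph{Proceedings of ICML} (2002) 267--274.

\bibitem{KK} I.~Karatzas, C.~Kardaras, The num\'eraire portfolio in semimartingale financial models, \emph{Finance and Stochastics} 11 (2007) 447--493.

\bibitem{Kelly} F.~Kelly, Charging and rate control for elastic traffic, \emph{European Transactions on Telecommunications} 8 (1997) 33--37.

\bibitem{KSSZ} B.~Kerimkulov, D.~\v{S}i\v{s}ka, \L.~Szpruch, Y.~Zhang, Mirror descent for stochastic control problems with measure-valued controls, arXiv:2401.01198.

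\bibitem{KSch} D.~Kramkov, W.~Schachermayer, The asymptotic elasticity of utility functions and optimal investment in incomplete markets, \emph{Annals of Applied Probability} 9 (1999) 904--950.

\bibitem{KSir} D.~Kramkov, M.~S\^{\i}rbu, On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets, \emph{Annals of Applied Probability} 16 (2006) 1352--1384.

\bibitem{LM} P.-L.~Lions, B.~Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM Journal on Numerical Analysis} 16 (1979) 964--979.

\bibitem{MWZ} J.~Ma, G.~Wang, J.~Zhang, Convergence analysis for entropy-regularized control problems: a probabilistic approach, arXiv:2406.10959.

\bibitem{McC} R.~J.~McCann, A convexity principle for interacting gases, \emph{Advances in Mathematics} 128 (1997) 153--179.

\bibitem{NN} T.~Nguyen, P.~Nkuize, Optimal investment and entropy-regularized learning under stochastic volatility models with portfolio constraints, arXiv:2604.22188.

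\bibitem{RSZ} C.~Reisinger, W.~Stockinger, Y.~Zhang, Linear convergence of a policy gradient method for some finite horizon continuous time control problems, \emph{SIAM Journal on Control and Optimization} 61 (2023) 3526--3558.

\bibitem{TWZ} H.~V.~Tran, Z.~Wang, Y.~P.~Zhang, Policy iteration for exploratory Hamilton--Jacobi--Bellman equations, arXiv:2406.00612.

\bibitem{WZZ} H.~Wang, T.~Zariphopoulou, X.~Y.~Zhou, Reinforcement learning in continuous time and space: a stochastic control approach, \emph{Journal of Machine Learning Research} 21 (2020) 1--34.

\bibitem{WZ} H.~Wang, X.~Y.~Zhou, Continuous-time mean--variance portfolio selection: a reinforcement learning framework, \emph{Mathematical Finance} 30 (2020) 1273--1308.

\bibitem{Prox} A proximal gradient algorithm for entropy-regularized stochastic control: a convergence rate analysis, preprint, arXiv:2612.14350.

\bibitem{PIdiff} Policy iteration convergence for exploratory stochastic control with controlled diffusion, preprint, arXiv:2612.40236.

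\bibitem{PIunb} Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients, preprint, arXiv:2612.43583.

\end{thebibliography}

\appendix

\section{Technical proofs of Section \ref{se:form}}

\subsection{Proof of Lemma \ref{lm:h}}
For $\cC=\bbr^d$ everything follows from the Gaussian formula, which also gives the upper bound for every $\cC$.

Laws with bounded second moments form a tight family. Along its weak limits the mean is continuous, the entropy is upper semicontinuous, and $s_t(\lambda)$ is lower semicontinuous (continuous if $\cC$ is compact). This gives attainment, and upper semicontinuity of $h$ jointly in $(\sigma,a,s)$. For a fixed mean the constraints are linear in $\lambda$, so the maximizer is unique. Joint semicontinuity and uniqueness also give the measurability of the maximizers used in this paper.

For compact $\cC$ and equality constraints, \eqref{eq:gauss} follows because the mean map of a minimal regular exponential family covers the interior of its convex support \cite[Theorem 9.2]{BN}. For the inequality constraint, finiteness of $h_t(a,s)$ implies that $s>0$ and that the mean is interior to $\cC$. Uniform densities on small balls then verify Slater's condition, and Lagrange multipliers give \eqref{eq:gauss} with $\kappa\ge0$.

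For concavity we use McCann's theorem \cite{McC}. If two random vectors with densities and finite second moments are optimally coupled for the quadratic cost, then the entropy of their convex combination is at least the same combination of their entropies. Let $\pi_i$ have the maximizing density $\lambda_i$ for $\alpha_i=(a_i,s_i)$, and let $x_i>0$, $i=0,1$. Couple $x_0\pi_0$ and $x_1\pi_1$ optimally, and put
\[
x=(1-\eta)x_0+\eta x_1,\qquad x\pi=(1-\eta)x_0\pi_0+\eta x_1\pi_1,\qquad x\,(a,s)=(1-\eta)x_0\alpha_0+\eta x_1\alpha_1.
\]
The density $\lambda$ of $\pi$ is supported on $\cC$ and has $a_t(\lambda)=a$. Minkowski's inequality gives $s_t(\lambda)\le s$. Moreover,
\[
\Ent(\lambda)+d\ln x\ge(1-\eta)(h_t(\alpha_0)+d\ln x_0)+\eta(h_t(\alpha_1)+d\ln x_1).
\]
This is the joint concavity in the amount problem. The function $x\,e^{h_t(A/x)/d}$ is then log-concave and homogeneous of degree one, hence concave where it is positive.

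In the weight problem take $x_0=x_1=1$. The mixture $\lambda'=(1-\eta)\lambda_0+\eta\lambda_1$ has the same mean as $\lambda$, satisfies the same entropy bound, and has $s_t(\lambda')\ge s$. A suitable mixture of $\lambda$ and $\lambda'$ therefore has moments exactly $(a,s)$, and it still satisfies the bound. \qed

\subsection{Proof of Proposition \ref{pr:log}}
Put $\rho=X^\alpha/X^Y$ and $\ell_t=h_t(\alpha_t)-h_t(\alpha^Y_t)+\iota d\ln\rho_t$. Once $\alpha^Y$ is known to be admissible, It\^o's formula shows that
\begin{equation}\label{eq:locmart}
w_t\ln\rho_t+m\int_0^t\ell_{t'}\,dt'+\int_0^t\big(\Psi_{t'}(\alpha^Y_{t'})-\Psi_{t'}(\alpha_{t'})\big)dt'
\end{equation}
is a local martingale starting from zero.

(a) Comparison with any $\alpha\in\cA_D$ gives $mh(\alpha^Y)\ge mh(\alpha)-C(p+|q|)$, so $\alpha^Y\in\cA_D$. The policies are bounded and $Y$ is square integrable, so \eqref{eq:locmart} is a martingale. This proves \eqref{eq:logid}.

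(b) \emph{Admissibility.} Apply It\^o's formula to $\ln w$ and localize, using $\ln w_t\ge\E[\ln Y|\cF_t]$. We obtain
\begin{equation}\label{eq:intw}
\E\int_0^T\Big(\frac{md}{w_t}+\frac{|q_t|^2}{2w_t^2}\Big)dt\le\ln w_0-\E\ln Y<\infty.
\end{equation}
Let $b=w(\alpha^Y-g)/m$. By optimality, the derivative of $h$ at $\alpha^Y$ in the direction $\alpha-\alpha^Y$ is at most $b\cdot(\alpha-\alpha^Y)$. Since $e^{h/d}$ is concave,
\begin{equation}\label{eq:expconc}
0<d\,e^{(h(\alpha)-h(\alpha^Y))/d}\le d+b\cdot(\alpha-\alpha^Y)\qquad\text{whenever }h(\alpha)>-\infty.
\end{equation}
Take $\alpha=\alpha^\rf$. Positivity of the right side gives $(\alpha^Y-g)\cdot(\alpha^Y-\alpha^\rf)\le md/w$, so $|\alpha^Y|^2\le C(1+|g|^2+1/w)$. Also
\[
h(\alpha^Y)\ge h(\alpha^\rf)-d\ln\big(1+|b||\alpha^\rf-\alpha^Y|/d\big).
\]
With \eqref{eq:intw} and $\sup_t\E w_t<\infty$, these bounds show that $\alpha^Y\in\cA$.

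\emph{Proof of \eqref{eq:num}.} We have $d\rho=\rho\,(\alpha-\alpha^Y)\cdot((\vartheta-\alpha^Y)dt+dZ)$. So $w\rho$ has drift $-mf$, where $f=\rho\,(d+b\cdot(\alpha-\alpha^Y))$. By \eqref{eq:expconc}, $f\ge d\,e^{\ell/d}\ge d+\ell$, and $f>0$. Therefore $w\rho+m\int_0^\cdot f\,dt$ is a nonnegative local martingale, and
\[
\E[Y\rho_T]+m\,\E\int_0^T(d+\ell_t)\,dt\le w_0=\E Y+mdT.
\]
This is \eqref{eq:num}. We also get $\E[w_\tau\rho_\tau]\le w_0$ for every stopping time $\tau\le T$.

\emph{Proof of \eqref{eq:logid}.} Denote its left side by $G(\alpha)$. By \eqref{eq:num} and $\ln\rho\le\rho-1$, we have $G\le0$ on $\cA$. Choose increasing stopping times $\tau_j$ that reduce \eqref{eq:locmart}, keep $\ln\rho$ bounded, and almost surely equal $T$ for large $j$. Let $\beta^j$ follow $\alpha$ until $\tau_j$ and $\alpha^Y$ afterwards. Let $\tilde\beta^j$ do the reverse. Then
\[
G(\alpha)=G(\beta^j)+G(\tilde\beta^j)\le G(\beta^j)=\E\Big[w_{\tau_j}\ln\rho_{\tau_j}+m\int_0^{\tau_j}\ell_t\,dt\Big]\longrightarrow-\cE_Y(\alpha),
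\]
by \eqref{eq:locmart} and monotone convergence.

For the converse, note that $w(\ln\rho)^+\le Mw+Me^{-M}w\rho$ for every $M\ge1$. The variables $w_{\tau_j}(\ln\rho_{\tau_j})^+$ are thus uniformly integrable. Fatou's lemma gives $\lim_jG(\beta^j)\le G(\alpha)$. \qed

\section{Proof of Theorem \ref{thm:break}}\label{ap:break}

\emph{Step 1: the utility.} Fix a smooth even function $\varphi:\bbr\to[1,\gamma]$ that equals $\gamma$ on $[-1,1]$ and $1$ outside $[-2,2]$. For $j\ge1$ put $z_j=4j$ and $\epsilon_j=e^{-j^2}/4$. Choose a smooth $\tilde R:\bbr\to[1,\gamma]$ such that $\tilde R=1$ on $(-\infty,0]$ and
\[
\tilde R(z)=\varphi\big((z-z_j)/\epsilon_j\big)\ \text{ on }[z_j-1,z_j+1],\qquad
\tilde R=2\ \text{ on }[z_j+\tfrac32,z_j+\tfrac52].
\]
Define $u(0)=0$ and $u'(z)=\exp(-\int_0^z(\tilde R-1))$. Then $U(x)=u(\ln x)$ has $R(e^z)=\tilde R(z)$. Put $P_j=u'(z_j)$. We have $e^{-4\gamma j}\le P_j\le e^{1-j}$, and $u'=P_j(1+O(\epsilon_j))$ on $[z_j-1,z_j+1]$.

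\emph{Step 2: the first update.} Write $f^n(\tau,z)=v^{\lambda^n}(T-\tau,e^z)$ and $Q=f^0_z-f^0_{zz}$. Under $\lambda^0$, log-wealth is a Brownian motion with constant drift and volatility. Denoting its increment by $N_\tau$, we get
\begin{equation}\label{eq:Q}
f^0_z=\E u'(z+N_\tau)+\iota m\tau,\qquad Q=\E[(u'\tilde R)(z+N_\tau)]+\iota m\tau.
\end{equation}
Hence $0<f_z^0\le Q$ and $C^{-1}e^{-(\gamma-1)z^+}\le Q\le C$. So $\lambda^1$ is well defined. Under it, log-wealth has generator
\[
\mathcal L=(r+a\theta)\partial_z+\tfrac12(a^2+m/Q)(\partial_{zz}-\partial_z),\qquad a=\theta f_z^0/Q,\quad|a|\le|\theta|,
\]
and the running reward is $-\frac m2\ln Q+\iota mz$ plus a constant. The coefficients are locally Lipschitz in $z$, and $F(z)=e^z+e^{-\gamma z}$ satisfies $\mathcal LF\le CF$. There is therefore a unique strong solution, it does not explode, and $|f^1|\le CF$.

\emph{Step 3: the limit near a peak.} Fix $S>0$ and put $\tau_j=S\epsilon_j^2P_j/m$. Consider the region $\tau\le\tau_j$, $|z-z_j|\le\sqrt{\epsilon_j}$, and write $z=z_j+\epsilon_j\xi$. Since $\sqrt{\tau_j}/\epsilon_j\to0$, formula \eqref{eq:Q} gives $Q/P_j=\varphi(\xi)+o(1)$ uniformly in this region. Since $P_j\to0$, it follows that, uniformly there,
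\begin{equation}\label{eq:resid}
\mathcal Lu+\text{running reward}=c_j-\tfrac m2\ln\varphi(\xi)+o(1),
\end{equation}
with constants $c_j=O(j)$.

Start at time $T-\tau_j$ from $\xi\in\{-1,0,1\}$, and measure time in units of $\epsilon_j^2P_j/m$. Until it leaves the region, the rescaled log-wealth has drift $O(\epsilon_j)$ and variance rate $1/\varphi+o(1)$. It leaves before time $S$ with probability at most $C\exp(-1/(C\epsilon_j))$. By the usual stability estimate for Lipschitz equations, it converges in law to the solution of $d\Xi=\varphi(\Xi)^{-1/2}dW$.

Apply It\^o's formula to $u$ up to the exit time, and then use the strong Markov property. The exit event contributes $O\big(e^{4j}\exp(-1/(C\epsilon_j))\big)=o(\epsilon_j^2P_j)$. With \eqref{eq:resid} we obtain
\begin{equation}\label{eq:expand}
f^1(\tau_j,z_j+\epsilon_j\xi)=u(z_j+\epsilon_j\xi)+c_j\tau_j-\tfrac12\epsilon_j^2P_j\big(G_S(\xi)+o(1)\big),
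\end{equation}
where $G_S(\xi)=\E_\xi\int_0^S\ln\varphi(\Xi_t)\,dt$.

\emph{Step 4: the choice of $S$.} Let $\Gamma''=2\varphi\ln\varphi$. Then $\Gamma$ is Lipschitz, so $G_S(1)=\E_1\Gamma(\Xi_S)-\Gamma(1)=O(\sqrt S)$. Let $\varsigma$ be the exit time of $\Xi$ from $(-1,1)$, so that $\E_0\varsigma=\gamma$. By symmetry $G_S(-1)=G_S(1)$, and
\[
G_S(0)-G_S(1)=\ln\gamma\;\E_0[\varsigma\wedge S]-\E_0\big[G_S(1)-G_{(S-\varsigma)^+}(1)\big].
\]
The average of the last expectation over $S\in[0,M]$ lies between $0$ and $\gamma G_M(1)/M$, which tends to zero. So the average of $G_S(0)-G_S(1)$ tends to $\gamma\ln\gamma>\gamma$. Fix $S$ with $G_S(0)-G_S(1)>\gamma$.

\emph{Step 5: failure of concavity.} Let $f_-,f_0,f_+$ be the three values in \eqref{eq:expand}. Concavity in $x$ would require $f_+-f_0\le e^{\epsilon_j}(f_0-f_-)$, that is,
\[
f_++f_--2f_0\le(e^{\epsilon_j}-1)(f_0-f_-)=\epsilon_j^2P_j(1+o(1)).
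\]
But $u''=(1-\gamma)u'$ on $[z_j-\epsilon_j,z_j+\epsilon_j]$, so \eqref{eq:expand} gives
\[
f_++f_--2f_0=\epsilon_j^2P_j\big(1-\gamma+G_S(0)-G_S(1)+o(1)\big).
\]
The two displays are incompatible for large $j$. Take $t_j=T-\tau_j$. \qed

\section{Technical proofs of Section \ref{se:weights}}

\subsection{Proof of Lemma \ref{lm:bmo}}
Let $d\QQ=(Y/\E Y)\,d\PP$, $z=\ln X^\alpha$ and $\Lambda=1+(\Theta+D)^2T$. The process $\tilde Z=Z-\int_0^\cdot(q/p)\,dt$ is a $\QQ$-Brownian motion.

\emph{Step 1: a BMO bound.} For a stopping time $\tau$, put $\mathsf e^2=\E^\QQ[\int_\tau^T|q/p|^2dt\,|\cF_\tau]$. By Girsanov's theorem and Jensen's inequality,
\[
\tfrac12\mathsf e^2\le\E^\QQ[\ln(Y/p_\tau)|\cF_\tau]\le\E^\QQ[\ln Y|\cF_\tau]-\E[\ln Y|\cF_\tau]<\infty.
\]
We have $|\ln Y-\ln u'(z_\tau)|\le k|z_T-z_\tau|$. The conditional mean of $|z_T-z_\tau|$ is at most $(D\Theta+D^2/2)T+D\sqrt T\le\Lambda$ under $\PP$, and at most $\Lambda+D\sqrt T\,\mathsf e$ under $\QQ$. Thus $\frac12\mathsf e^2\le2k\Lambda+kD\sqrt T\,\mathsf e$, which gives $\mathsf e^2\le4(\gamma^2-1)\Lambda$.

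Put $\delta=\hat\alpha-\alpha$ and $b=\vartheta+q/p-\alpha-\eta\delta/2$. Then $|b|\le\Theta+D+|q/p|$, so
\begin{equation}\label{eq:bmo}
\E^\QQ\Big[\int_\tau^T|b_t|^2dt\,\Big|\cF_\tau\Big]\le(8\gamma^2-6)\Lambda\le8L-5=:\Gamma.
\end{equation}

\emph{Step 2: the exponential remainder.} Let $\epsilon=k\eta$ and $\Xi=k\ln(X^{\alpha^+}/X^\alpha)$, so that $d\Xi=\epsilon\,\delta\cdot(d\tilde Z+b\,dt)$. Put $\chi=\cosh\Xi-1$ and
\[
S=\E^\QQ\sup_{t\le T}\chi_t,\qquad A=\E^\QQ\int_0^T|\delta|^2dt,\qquad I=\epsilon^2\,\E^\QQ\int_0^T(\chi+2)|\delta|^2dt.
\]
Here $S<\infty$, because $\Xi$ has bounded coefficients under $\PP$ and $\E Y^2<\infty$. It\^o's formula gives
\[
d\chi=\epsilon\sinh\Xi\;\delta\cdot(d\tilde Z+b\,dt)+\tfrac12\epsilon^2(\chi+1)|\delta|^2dt,\qquad\sinh^2\Xi=\chi(\chi+2).
\]
We bound the three terms in turn.
\begin{itemize}
\item By Davis's inequality with constant $3$, the martingale has expected maximum at most $3\sqrt{SI}\le S/4+9I$.
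\item The term containing $b$ is at most $\chi|b|^2/(8\Gamma)+2\Gamma\epsilon^2(\chi+2)|\delta|^2$ in absolute value. Integrating \eqref{eq:bmo} against the running maximum of $\chi$ gives $\E^\QQ\int_0^T\chi|b|^2dt\le\Gamma S$.
\item The last term contributes at most $I/2$.
\end{itemize}
Therefore
\[
\tfrac58S\le(2\Gamma+10)I=16LI\le16L\epsilon^2(4D^2TS+2A).
\]
Since $\epsilon\le1/(256L)$ and $D^2T\le L$, the coefficient of $S$ on the right is below $1/8$. Hence $S\le64L\epsilon^2A$. Finally $\psi(-\Xi_T)\le2\chi_T$, and multiplication by $\E Y$ gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:weights}}
\emph{Step 1: maximizing sequences converge.} Write $z^\alpha=\ln X^\alpha$. Concavity of $u$ and Lemma \ref{lm:h} give
\[
J(\alpha)\le C+\E\int_0^T\Big(md\ln|\alpha_t|-\frac{u'(0)}4|\alpha_t|^2\Big)dt.
\]
So $V<\infty$. Along any maximizing sequence $\beta^n$, the quantities $\E\int|\beta^n|^2dt$ are bounded and the variables $z_T^{\beta^n}$ are tight.

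The policy $(\beta^n+\beta^l)/2$ has terminal log-wealth $\bar z+\frac18\int_0^T|\beta^n-\beta^l|^2dt$, where $\bar z=(z_T^{\beta^n}+z_T^{\beta^l})/2$. By concavity of $u$ and $h$,
\[
\E\Big[u\Big(\bar z+\tfrac18\int_0^T|\beta^n-\beta^l|^2dt\Big)-u(\bar z)\Big]\le V-\tfrac12\big(J(\beta^n)+J(\beta^l)\big)\longrightarrow0.
\]
As $u$ is strictly increasing, $\beta^n$ converges in probability in $L^2([0,T])$ to some $\alpha^*$. The terminal wealth then converges in probability too. The positive parts of the utility and entropy terms are uniformly integrable, by \eqref{eq:mom} and Lemma \ref{lm:h}. Fatou's lemma and upper semicontinuity of $h$ show that $\alpha^*\in\cA$ and $J(\alpha^*)=V$. The last display also gives uniqueness.

\emph{Step 2: convergence of values.} Theorem \ref{thm:improve} gives monotonicity. It also gives (a), since there $\cA_D=\cA$. In (b) we have $\sum_n\eta(D_n)=\infty$, and
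\[
V_{D_l}-J(\alpha^{n+1})\le(1-\eta(D_n))\big(V_{D_l}-J(\alpha^n)\big)\qquad\text{for }n\ge l.
\]
Hence $\lim_nJ(\alpha^n)\ge\sup_DV_D$. It remains to show that $\sup_DV_D=V$.

\emph{Step 3: bounded policies suffice.} Let $z=z^{\alpha^*}$, and let $\tau_j$ be the first time that $\int_0^\cdot|\alpha^*|^2dt$ reaches $j$, capped at $T$. Let $\beta^j$ follow $\alpha^*$ until $\tau_j$ and $\alpha^\rf$ afterwards. Dominated convergence gives $H(\beta^j)\to H(\alpha^*)$.

The function $F=1+u^-$ is convex and nonincreasing, and $\ln F$ is Lipschitz by \eqref{eq:growth}. Also $\E[z_T|\cF_{\tau_j}]\le z_{\tau_j}+\Theta^2T/2$. Therefore
\[
\E\big[F(z_T^{\beta^j})\,|\,\cF_{\tau_j}\big]\le CF(z_{\tau_j}+\Theta^2T/2)\le C\,\E[F(z_T)|\cF_{\tau_j}].
\]
Since $\PP(\tau_j<T)\to0$ and $F(z_T)$ is integrable, $\liminf_jJ(\beta^j)\ge V$.

Now fix $j$, and replace $\beta^j$ by $\alpha^\rf$ wherever $|\beta^j|>D$. The resulting policies are bounded, and their integrals $\int_0^T|\cdot|^2dt$ are bounded by a constant independent of $D$. As $D\to\infty$, their terminal log-wealths converge in probability to $z_T^{\beta^j}$, with uniformly bounded exponential moments of every order. Their entropy terms converge by domination. So their values tend to $J(\beta^j)$. \qed

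\section{Proof of Theorem \ref{thm:exist}}

We may assume $c<1$. The bounds on $R$ place $U'(x)/U'(1)$ between $x^{-c}$ and $x^{-1/c}$. They also give $xU'(x)\le C(1+|U(x)|)$. For $x\ge1$ this follows from concavity, and for $x\le1$ from the monotonicity of $u'+(1/c-1)u$.

\emph{Step 1: a candidate terminal wealth.} By \eqref{eq:mom}, the variables $U(X^\alpha_T)^+$ are uniformly integrable. Moreover,
\[
H(\alpha)\le C+d\,\E\int_0^T\big(\ln|\alpha_t|-\tfrac14(T-t)|\alpha_t|^2\big)dt\le C-\frac d2\int_0^T\ln(T-t)\,dt.
\]
So $V<\infty$, and $H$ is bounded along maximizing sequences.

Every sequence of nonnegative random variables has forward convex combinations that converge almost surely in $[0,\infty]$ \cite[Lemma A1.1]{DS}. By \eqref{eq:pool} we thus find a maximizing sequence $\beta^n$ with $X_T^{\beta^n}\to\xi$ almost surely and $H(\beta^n)\to\bar H$. By Fatou's lemma, $\xi$ has all moments of order $\nu\in(0,1)$, and $\E U(\xi)+m\bar H\ge V$.

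\emph{Step 2: a first-order condition.} Let $\alpha\in\cA$ satisfy $X_T^\alpha\ge\delta X_T^\rf$ for some $\delta>0$. Fatou's lemma, applied to $\beta^n\oplus_\eta\alpha$, gives
\[
\E U\big((1-\eta)\xi+\eta X_T^\alpha\big)+m\big((1-\eta)\bar H+\eta H(\alpha)\big)\le V\le\E U(\xi)+m\bar H.
\]
Rearrange, divide by $\eta$, and let $\eta\downarrow0$. By monotone convergence and $U'(0+)=\infty$, we get $\xi>0$ almost surely and
\begin{equation}\label{eq:foc}
\E\big[U'(\xi)(X_T^\alpha-\xi)\big]\le m\big(\bar H-H(\alpha)\big).
\end{equation}
The weight $Y^*=\xi U'(\xi)$ is integrable. Applying \eqref{eq:foc} to $\alpha\oplus_\delta\alpha^\rf$ and letting $\delta\downarrow0$ extends it to all $\alpha\in\cA$.

\emph{Step 3: integrability.} By \eqref{eq:foc}, $\E[U'(\xi)X_T^\rf]<\infty$. H\"older's inequality then gives $\E[U'(\xi)^\nu]<\infty$ for all $\nu\in(0,1)$. We have $Y^*\le CU'(\xi)^{1-c}$ on $\{\xi\le1\}$ and $Y^*\le C\xi^{1-c}$ on $\{\xi>1\}$. So $Y^*$ has a moment of order greater than one. The same moment bounds show that $\ln\xi$, and hence $\ln Y^*$, is integrable.

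\emph{Step 4: existence and uniqueness.} Put $\alpha^*=\alpha^{Y^*}$, with terminal wealth $N$. Use \eqref{eq:foc} for $\alpha^*$, and use \eqref{eq:num} for $\beta^n$ together with Fatou's lemma. This gives
\[
\E[Y^*(N/\xi-1)]\le m\big(\bar H-H(\alpha^*)\big)\le-\E[Y^*(\xi/N-1)].
\]
Hence $\E[Y^*(N/\xi+\xi/N-2)]\le0$, so $N=\xi$ and $H(\alpha^*)=\bar H$. Thus $\alpha^*$ is optimal.

If $\alpha$ is also optimal, strict concavity of $U$ and \eqref{eq:num} force $X_T^\alpha=\xi$. Then $H(\alpha)=H(\alpha^*)$, so $\cE_{Y^*}(\alpha)=0$ by \eqref{eq:logid}, and $\alpha=\alpha^*$.

\emph{Step 5: no auxiliary bet.} Write $\alpha^*=(a,s)$ and let $\lambda^*$ be its density. Put $s'=s_t(\lambda_t^*)$ and $s''=(s^2-s'^2)^{1/2}$. Enlarge the space by an independent Brownian motion $B'$, and define
\[
dB^1=(s'\,dB+s''\,dB')/s,\qquad dB^2=(s''\,dB-s'\,dB')/s.
\]
By L\'evy's theorem, $(W,W^\perp,B^1,B^2)$ is a Brownian motion in the enlarged filtration. We have $s\,dB=s'\,dB^1+s''\,dB^2$ and $h(a,s')=h(a,s)$.

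The problem driven by $(W,W^\perp,B^1)$ is a copy of the original one. Let $\alpha^\circ$, $Y^\circ$ and $w^\circ$ be its optimal policy, its optimal weight and the associated process. We regard $X^*$ as the wealth of the policy $(a,s')$ in this copy, with an extra exposure $s''$ to $B^2$.

The martingale $\E[Y^\circ|\cF_t]$ has no $B^2$ component. The proof of Proposition \ref{pr:log}(b) therefore applies to this competitor. The drift of $w^\circ\rho$ is unchanged, and the only change in \eqref{eq:logid} is an added loss $\frac12\E\int_0^Tw^\circ_t(s''_t)^2dt$. The competitor attains the value $V$, so the uniqueness argument of Step 4 shows that its total loss is zero. Hence $s''=0$. \qed

\end{document}
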